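\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\Poly}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\LS}{\mathsf{LOGSPACE}}
\newcommand{\PL}{{\oplus\mathsf{L}}}
\newcommand{\LCP}{\mathcal{LCP}}
\newcommand{\LEP}{\mathcal{LEP}}
\newcommand{\CVP}{\mathcal{CVP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\decisionpb}[4]{\medskip\noindent\fbox{\parbox{.97\textwidth}{
#1 (#2)\\ \textbf{Input:} #3\\ \textbf{Question:} #4}}\medskip}

\hideLIPIcs
\nolinenumbers

\title{When Is Graph Local Complementation Inherently Sequential?}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Problems, reductions and completeness}
\keywords{Local complementation, P-completeness, circle graphs, hereditary classes}

\begin{document}
\maketitle

\begin{abstract}
To locally complement a graph at a vertex is to exchange the edges and the
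non-edges among its neighbors. The Local Complementation Problem asks whether a
given edge is present after a given sequence of these operations. Concha-Vega
proved that it is $\Poly$-complete and conjectured that the same holds on circle
graphs.

We prove this conjecture by showing that the problem is $\Poly$-complete already
on paths. We then classify all hereditary graph classes. If the connected graphs
of the class have bounded order, the problem is in $\NC^1$. If they have unbounded
order but bounded neighborhood diversity, it is $\LS$-complete. In every other
case it is $\Poly$-complete.

We also show that recognizing locally equivalent graphs, known to be in $\NC^2$,
is complete for the class $\PL$.
\end{abstract}

\section{Introduction}

Let $v$ be a vertex of a graph $G$. The \emph{local complementation} of $G$ at $v$
toggles the adjacency of every two neighbors of $v$, and its result is denoted by
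$G*v$. Graphs related by a sequence of such steps are \emph{locally equivalent}.

Concha-Vega~\cite{concha} introduced the \emph{Local Complementation Problem}
($\LCP$), which is to predict one edge of the graph produced by a prescribed
sequence of local complementations. The main theorem of~\cite{concha} is that
$\LCP$ is $\Poly$-complete. Its proof glues gadgets together along the wires of a
circuit, so the graph inherits the structure of that circuit. The same paper
observes that the problem is in $\LS$ on complete graphs and stars, and
conjectures that it is $\Poly$-complete on circle graphs.

We first prove that $\LCP$ is $\Poly$-complete on paths, and also on friendship
graphs (Theorem~\ref{thm:paths}). This settles the conjecture. In our reductions
the graph is only a memory, determined by the size of the circuit, and the whole
computation is carried by the sequence.

These two families turn out to account for the hardness of the problem on all
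hereditary classes. Our main result (Theorem~\ref{thm:main}) is that, on a class
$\cC$ closed under induced subgraphs, $\LCP$ is
\begin{itemize}
\item in $\NC^1$ if the connected graphs in $\cC$ have bounded order;
\item $\LS$-complete if they have unbounded order and bounded neighborhood
diversity, that is, a bounded number of twin classes;
\item $\Poly$-complete otherwise.
\end{itemize}
The last case includes forests, cographs, threshold graphs and complete
multipartite graphs. As in~\cite{concha}, a vertex may occur several times in the
sequence. If repetitions are forbidden, the problem is still $\Poly$-complete on
trees of maximum degree at most three (Corollary~\ref{cor:once}).

The other theorem of~\cite{concha} places the recognition of locally equivalent
graphs in $\NC^2$. We determine the exact complexity of this problem: it is
$\PL$-complete (Theorem~\ref{thm:lep}). That section is independent of the later
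ones.

\subsection{Previous work}

The closest work is~\cite{concha}, whose conference version still states the
circle graph case as a conjecture. A related transformation of bicolored graphs
has since been proved $\Poly$-complete in~\cite{homophily}. Bouchet~\cite{bouchet91}
gave the algebraic test for local equivalence on which both the $\NC^2$ algorithm
and our upper bound rest. The test also decides local Clifford equivalence of
graph states~\cite{vdn}.

A \emph{vertex-minor} of $G$ is a graph obtained from $G$ by local
complementations and vertex deletions. We borrow three tools from the theory of
vertex-minors. The first is the calculus of pivots, as presented by
Oum~\cite{oum}. The second is the behavior of split decompositions under local
complementation, which goes back to Bouchet~\cite{bouchet88}. The third is a set
of small transformations between matchings, co-matchings, half graphs and paths,
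of the kind used by Kwon and Oum~\cite{kwonoum}. In particular, the local
equivalence of half graphs and paths is known from their work.

Neighborhood diversity was introduced by Lampis~\cite{lampis}. Lozin~\cite{lozin}
found the nine minimal hereditary classes on which it is unbounded. Choi, Furuya,
Kim and Park~\cite{choi} described the unavoidable induced subgraphs of connected
graphs with a large induced matching. These Ramsey-type results allow us to pass
from two families to all hereditary classes.

\section{Preliminaries}

Graphs are finite, simple and undirected, and are encoded by adjacency matrices.
We write $[xy]\in\FF$ for the adjacency of $x$ and $y$, with $[xx]=0$. Thus local
complementation at $v$ adds $[xv][yv]$ to $[xy]$ for all $x\neq y$. It preserves
the edges at $v$ and the vertex sets of the connected components, and it does
nothing if $v$ is a leaf. Sequences of vertices are written as words and applied
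from left to right, so $G*uv=(G*u)*v$. If all the letters of $s$ lie in a set $U$,
then
\begin{equation}\label{eq:restrict}
(G*s)[U]=G[U]*s .
\end{equation}

We use two standard facts~\cite[Section~2]{oum}. If $uv$ is an edge, then
$G*uvu=G*vuv$; this graph is the \emph{pivot} $G\wedge uv$. If $uv$ and $uw$ are
distinct edges, then $G\wedge uv\wedge vw=G\wedge uw$. They give the following
rules.

\begin{lemma}\label{lem:rules}
The following hold for distinct vertices of any graph $G$.
\begin{description}
\item[(R1)] $G*uu=G$, and if $[uv]=0$ then $G*uv=G*vu$.
\item[(R2)] If $[uv]=1$, then $G*(uv)^3=G$.
\item[(R3)] If $a,b$ are non-adjacent neighbors of $c$, then $G*cabac=G*ab$.
\item[(R4)] If $u,x,z$ are pairwise non-adjacent neighbors of $w$, then
$G*wuxzuw=G*xz$.
\end{description}
\end{lemma}

\begin{proof}
Rule (R1) follows from the definition, and (R2) restates $G*uvu=G*vuv$.

For (R3), the vertices $a,b,c$ form a triangle in $H=G*c$. Hence
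\[
G*caba=H\wedge ab=H\wedge ac\wedge cb=H*(cac)(cbc)=G*abc .
\]
Now complement both sides at $c$.

For (R4), rule (R1) gives $G*wuxzuw=G*(wuxuw)(wuzuw)$. By (R3) the first factor
acts as $ux$, which preserves the subgraph induced by $\{w,u,x,z\}$. So the second
factor acts as $uz$. Finally $G*uxuz=G*xz$ by (R1).
\end{proof}

When a rule is applied inside a word, its hypothesis refers to the graph reached
at that point.

A class of graphs is \emph{hereditary} if it is closed under isomorphism and
induced subgraphs. Two vertices are \emph{twins} if no third vertex is adjacent to
exactly one of them. This is an equivalence relation, and the number of its
classes is the \emph{neighborhood diversity} of the graph. Each twin class is a
clique or an independent set, and between two classes either all edges or none are
present.

The path on $n$ vertices is $P_n$. The \emph{friendship graph} $F_n$ consists of
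$n$ triangles $\{c,x_i,y_i\}$ sharing the vertex $c$. Deleting all the edges
$cy_i$ gives the \emph{subdivided star} $S_n$.

\subsection{Boolean Circuits and Complexity Classes}

We refer to~\cite{greenlaw} for circuits and the classes $\NC^i$. A language is in
$\PL$ if membership is given by the parity of the number of accepting runs of a
nondeterministic logspace machine. One has
\[
\NC^1\subseteq\LS\subseteq\PL\subseteq\NC^2\subseteq\NC\subseteq\Poly .
\]
Completeness for $\Poly$ and $\PL$ refers to logspace many-one reductions, and
completeness for $\LS$ to $\NC^1$ reductions. We rely on these known results.
\begin{itemize}
\item Connected components can be computed in logarithmic space~\cite{reingold}.
\item Given permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,n\}$, it is
$\LS$-complete to decide whether $\pi_m\circ\dots\circ\pi_1$ fixes
$1$~\cite{cookmckenzie,immermanlandau}.
\item Solvability of linear systems over $\FF$ is $\PL$-complete~\cite{bdhm}.
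\item $\PL^{\PL}=\PL$~\cite{hrv}. Hence a problem is in $\PL$ if it is solved by a
constant number of successive logspace stages, each with a $\PL$ oracle.
\end{itemize}

\subsection{Problems of Interest}

\subsubsection{The Circuit Value Problem}

A \emph{program} of length $n$ defines bits $t_1,\dots,t_n$ in order. Its $k$-th
line is either $t_k=1$, or $t_k=\neg t_i\land t_j$ with $i<j<k$.

\decisionpb{Circuit Value Problem}{$\CVP$}{A program of length $n$.}{Is $t_n=1$?}

This form is $\Poly$-complete, because the value problem for topologically ordered
circuits with gates $\land$ and $\neg$ is $\Poly$-complete~\cite{greenlaw} and
translates into it as follows. To compute $\neg t_i$, append a line $t_j=1$ and
then the line $\neg t_i\land t_j$. This also provides the constant $0$. To compute
$t_i\land t_j$, compute $p=\neg t_i$, then $q=\neg\neg t_j$, and then
$\neg p\land q$. Stop at the designated output. Each gate takes a bounded number
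of lines, so logarithmic space suffices.

\subsubsection{The Local Complementation Problem}

\decisionpb{Local Complementation Problem}{$\LCP$}{A graph $G$, a word $s$ over
$V(G)$, and vertices $u,v$.}{Are $u$ and $v$ adjacent in $G*s$?}

The problem is in $\Poly$ by direct simulation. By $\LCP$ \emph{on} a class $\cC$
we mean its restriction to inputs with $G\in\cC$. Algorithms need not test
membership in $\cC$, and reductions must produce graphs of $\cC$.

\subsubsection{The Local Equivalence Problem}

\decisionpb{Local Equivalence Problem}{$\LEP$}{Graphs $G_1,G_2$ with a common
vertex set.}{Is there a word $s$ such that $G_1*s=G_2$?}

\section{\texorpdfstring{$\LEP$ is $\PL$-complete}{LEP is Parity-L-complete}}

We start from Bouchet's criterion in matrix form.

\begin{theorem}[{From~\cite[Section~4]{bouchet91}}]\label{thm:bouchet}
Graphs with adjacency matrices $A$ and $B$ are locally equivalent if and only if
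there are diagonal matrices $X,Y,Z,T$ over $\FF$ such that
\begin{align}
AXB+AY+ZB+T&=0,\label{eq:linear}\\
X_vT_v+Y_vZ_v&=1\quad\text{for every vertex }v.\label{eq:quadratic}
\end{align}
If the graphs are connected and locally equivalent, then for every basis of the
solution space of~\eqref{eq:linear}, some sum of at most four basis vectors
satisfies~\eqref{eq:quadratic}.
\end{theorem}

For the upper bound we follow the algorithm of~\cite{bouchet91,concha}. First check
that the components of the two graphs have the same vertex sets, and treat each
component separately. Let $\mathcal S$ be the solution space of~\eqref{eq:linear}.
Call a coordinate \emph{leading} if it is the first nonzero coordinate of some
vector of $\mathcal S$. This is a question about the solvability of a linear
system. For each leading coordinate, exactly one vector of $\mathcal S$ is $1$
there and $0$ at all other leading coordinates, and these vectors form a basis.
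Each of their entries is found by one more solvability question. The sums of at
most four basis vectors can then be tested in logarithmic space. Thus
$\LEP\in\PL$.

For the lower bound, let $Mx=b$ be a system over $\FF$ with $m$ equations and $n$
unknowns. The graph $G_1$ has an independent set $W=\{w_0,\dots,w_m\}$ and the
following additional vertices, whose neighbors all lie in $W$:
\begin{itemize}
\item for $1\le k\le n$, a vertex $u_k$ with neighborhood
$\{w_0\}\cup\{w_i: M_{ik}=1\}$;
\item for $1\le i<j\le m$, a vertex $r_{ij}$ with neighborhood $\{w_i,w_j\}$;
\item two leaves $\ell,\ell'$ attached to $w_0$.
\end{itemize}
The graph $G_2$ is obtained from $G_1$ by adding the edge $w_0w_i$ whenever $b_i=1$.

\begin{lemma}
The graphs $G_1$ and $G_2$ are locally equivalent if and only if $Mx=b$ is solvable.
\end{lemma}

\begin{proof}
Suppose that $Mx=b$. Complementing $G_1$ at all $u_k$ with $x_k=1$ changes only
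pairs inside $W$, and creates the edge $w_0w_i$ exactly when $b_i=1$. Each unwanted
edge $w_iw_j$ is then removed by complementing at $r_{ij}$.

Conversely, take $X,Y,Z,T$ as in Theorem~\ref{thm:bouchet}. The entry
$(\ell,\ell')$ of~\eqref{eq:linear} reads $X_{w_0}=0$, so $Z_{w_0}=1$
by~\eqref{eq:quadratic}. For $i\ge1$, the entry $(w_0,w_i)$ then reads
$\sum_k M_{ik}X_{u_k}+b_i=0$.
\end{proof}

Both graphs are computable in logarithmic space, which gives the result.

\begin{theorem}\label{thm:lep}
$\LEP$ is $\PL$-complete.
\end{theorem}

\section{\texorpdfstring{$\Poly$-completeness of $\LCP$}{P-completeness of LCP} on Paths and Friendship Graphs}

We describe two ways of storing $n$ bits in a graph. In both, a \emph{gadget} is a
word of bounded length that depends on the addresses of the bits it handles, but
not on their values. The gate gadgets follow the compute--uncompute pattern of
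reversible computation~\cite{bennett}. They may disturb a large part of the graph
while they run, and Lemma~\ref{lem:rules} shows that the memory is intact
afterwards.

\subsection{Circuit Gadgets in Half Graphs}

For $t\in\{0,1\}^n$, the graph $H(t)$ has vertices $a_1,\dots,a_{n+1}$ and
$b_1,\dots,b_{n+1}$, where
\begin{itemize}
\item the vertices $a_i$ are pairwise non-adjacent;
\item $a_i$ and $b_j$ are adjacent if and only if $i\le j$;
\item for $i<j$, the vertices $b_i$ and $b_j$ are adjacent if and only if $t_i=1$.
\end{itemize}
Write $w=b_{n+1}$, so that $t_i=[b_iw]$. The graph $H(0^n)$ is a \emph{half graph}.
For $1\le k\le n$ and for $1\le i<j<k\le n$, respectively, define
\[
\nu_k=a_k\,a_{k+1},\qquad
\gamma_{ijk}=w\,b_i\,b_j\,(a_k\,a_{k+1})^3\,b_j\,b_i\,w .
\]

\begin{lemma}\label{lem:half}
Let $t'$ be obtained from $t$ by flipping $t_k$. Then $H(t)*\nu_k=H(t')$, and
\[
H(t)*\gamma_{ijk}=
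\begin{cases}
H(t') & \text{if } t_i=0 \text{ and } t_j=1,\\
H(t) & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The letter $a_k$ toggles all pairs in $\{b_k,\dots,b_{n+1}\}$, and the letter
$a_{k+1}$ then toggles all pairs in $\{b_{k+1},\dots,b_{n+1}\}$. The net effect is
to toggle the pairs $b_kb_l$ with $l>k$. This proves the first claim.

Put $x=a_k$, $z=a_{k+1}$, $p=t_i$ and $q=t_j$. In $H(t)$ we have $[wx]=[wz]=1$,
$[wb_i]=p$ and $[wb_j]=q$. The first three letters of $\gamma_{ijk}$ act as
follows, with arithmetic in $\FF$.
\[
\begin{array}{l|cccc}
 & [b_ib_j] & [b_ix]=[b_iz] & [b_jx]=[b_jz] & [xz]\\ \hline
H(t) & p & 0 & 0 & 0\\
H(t)*w & p+pq & p & q & 1\\
H(t)*wb_i & p+pq & p & p+q+pq & 1+p\\
H(t)*wb_ib_j & p+pq & pq & p+q+pq & 1+(1+p)q
\end{array}
\]
If $(p,q)\neq(0,1)$, then $x$ and $z$ are adjacent in the last row. By (R2) the
factor $(xz)^3$ can be deleted, and the remaining letters cancel in pairs.

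Suppose that $(p,q)=(0,1)$. Then $x$ and $z$ are non-adjacent in the last row, so
$(xz)^3$ acts as $xz$ by (R1). The vertex $b_i$ is isolated in the subgraph of
$H(t)$ induced by $\{w,b_i,b_j,x,z\}$, and by~\eqref{eq:restrict} it stays so
throughout the word. By (R1), its two occurrences can be moved together and
cancelled. What remains is $w\,b_j\,x\,z\,b_j\,w$. In $H(t)$, the vertices
$b_j,x,z$ are pairwise non-adjacent neighbors of $w$. By (R4) the word acts as
$xz=\nu_k$.
\end{proof}

This memory can be prepared from a path. We need an explicit word for this known
equivalence (see~\cite{kwonoum}).

\begin{lemma}\label{lem:path}
Let $m=2n+2$, let $P_m$ have vertices $v_1,\dots,v_m$ in order, and put
$a_i=v_{2i-1}$ and $b_i=v_{2i}$. Then $P_m*v_1v_2\cdots v_m\,v_1=H(0^n)$.
\end{lemma}

\begin{proof}
We claim that after $v_1\cdots v_r$, where $0\le r\le m$, the edges are:
\begin{itemize}
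\item the pairs $v_iv_j$ with $i<j\le r$ and $r-j$ even;
\item if $r<m$, the pairs $v_iv_{r+1}$ with $i\le r$, and the edges of the path
$v_{r+1}\cdots v_m$.
\end{itemize}
This holds for $r=0$. If it holds for some $r<m$, the next letter $v_{r+1}$ toggles
all pairs in $\{v_1,\dots,v_r\}$ and joins these vertices to $v_{r+2}$, if that
vertex exists. This gives the claim for $r+1$.

For $r=m$, a pair $v_iv_j$ with $i<j$ is an edge exactly when $j$ is even. This
graph is $H(1^n)$. The last letter $v_1=a_1$ removes all edges among the vertices
$b_j$.
\end{proof}

\subsection{Circuit Gadgets in Friendship Graphs}

A \emph{configuration} is a graph obtained from $F_n$ by deleting, for each $i$, at
most one of the edges $cx_i$ and $cy_i$. Its $i$-th \emph{cell} is $\{x_i,y_i\}$,
and the \emph{value} of this cell is $[cx_i]$. The cell is \emph{fresh} if both
edges to $c$ are present. Three observations about configurations are immediate.
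\begin{itemize}
\item If cell $i$ has value $1$, the letter $x_i$ only toggles $cy_i$. The result
is a configuration with the same values.
\item If cell $i$ has value $0$, then $x_i$ is a leaf attached to $y_i$. It remains
so during any word that avoids $y_i$, and can be deleted from such a word.
\item If cell $i$ is fresh, the letter $y_i$ only deletes $cx_i$, setting the value
to $0$.
\end{itemize}
For distinct $i,j,k$, define
\[
\varphi_{ijk}=c\,x_i\,x_k\,x_j\,x_k\,x_i\,c\;y_k .
\]

\begin{lemma}\label{lem:friend}
Consider a configuration in which cells $i$ and $j$ have values $p$ and $q$, and
cell $k$ is fresh. Applying $\varphi_{ijk}$ gives a configuration in which cell $k$
has value $\neg p\land q$. All other values are preserved, and every fresh cell
other than $i,j,k$ stays fresh.
\end{lemma}

\begin{proof}
Let $\sigma$ consist of the first seven letters of $\varphi_{ijk}$.

If $q=0$, the letter $x_j$ can be deleted and the rest of $\sigma$ cancels. The
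final letter $y_k$ sets cell $k$ to $0$.

If $p=q=1$, then $x_i,x_j,x_k$ form a triangle after the first letter, so $x_j$ and
$x_k$ are non-adjacent after the second. By (R1), the factor $x_kx_jx_k$ acts as
$x_j$. By (R3), the remaining word $c\,x_ix_jx_i\,c$ acts as $x_ix_j$, which only
toggles $cy_i$ and $cy_j$. Cell $k$ is still fresh, and $y_k$ sets it to $0$.

If $p=0$ and $q=1$, both occurrences of $x_i$ can be deleted. By (R3), the
remaining word $c\,x_kx_jx_k\,c$ acts as $x_kx_j$, which deletes $cy_k$ and toggles
$cy_j$. Now $y_k$ is a leaf, so the final letter does nothing and cell $k$ keeps
the value $1$.
\end{proof}

\subsection{Building Circuits}

Given a program of length $n$, form two words $s_H$ and $s_F$ by reading its lines
in order. A line $t_k=1$ contributes $\nu_k$ to $s_H$ and nothing to $s_F$. A line
$t_k=\neg t_i\land t_j$ contributes $\gamma_{ijk}$ to $s_H$ and $\varphi_{ijk}$ to
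$s_F$.

\begin{lemma}\label{lem:program}
The adjacency of $b_n$ and $w$ in $H(0^n)*s_H$, and the adjacency of $c$ and $x_n$
in $F_n*s_F$, are both equal to the output $t_n$ of the program.
\end{lemma}

\begin{proof}
Use induction on the number $k$ of lines processed. By Lemma~\ref{lem:half}, the
first graph is then $H(t_1,\dots,t_k,0,\dots,0)$. By Lemma~\ref{lem:friend}, the
second graph is a configuration whose first $k$ cells have values $t_1,\dots,t_k$
and whose other cells are fresh.
\end{proof}

The initial graphs depend only on $n$, and each gadget is written directly from
the indices on one line. So both reductions run in logarithmic space. To start from
a path, prefix $s_H$ with the word of Lemma~\ref{lem:path}. Paths are circle
graphs, that is, intersection graphs of chords of a circle. We have therefore
proved the conjecture of~\cite{concha} in the following stronger form.

\begin{theorem}\label{thm:paths}
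$\LCP$ is $\Poly$-complete on paths, on half graphs, and on friendship graphs. In
particular, it is $\Poly$-complete on circle graphs.
\end{theorem}

\section{\texorpdfstring{$\LCP$}{LCP} on Hereditary Classes}

\subsection{Unbounded Neighborhood Diversity}

Let $R$ be one of the relations $=$, $\neq$, $\le$, and let
$\alpha,\beta\in\{0,1\}$. The graph $D_n(R,\alpha,\beta)$ has vertices
$a_1,\dots,a_n,b_1,\dots,b_n$, with $a_i$ adjacent to $b_j$ if and only if
$i\mathrel{R}j$. For $i\ne j$ it has $[a_ia_j]=\alpha$ and $[b_ib_j]=\beta$.
Exchanging $\alpha$ and $\beta$ gives an isomorphic graph, by exchanging the two
sides and reversing the indices. Thus there are nine families.

\begin{lemma}[{From~\cite[Lemma~5]{lozin}}]\label{lem:lozin}
For every $n$, every graph of sufficiently large neighborhood diversity contains
some $D_n(R,\alpha,\beta)$ as an induced subgraph.
\end{lemma}

The graph $D_n({=},0,0)$ is a matching, on which local complementation does
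nothing. Connectivity lets us replace it. The next lemma is a form of the
Ramsey-type theorem for induced matchings in~\cite{choi}, and we include a proof.

\begin{lemma}\label{lem:matching}
For every $n\ge2$, every connected graph with a sufficiently large induced matching
contains $P_n$, $F_n$, $S_n$ or $D_n({=},1,0)$ as an induced subgraph.
\end{lemma}

\begin{proof}
Let $G$ be connected and contain none of these four graphs. A vertex outside an
induced matching has neighbors in fewer than $2n$ of its edges, since otherwise it
is the center of an induced $F_n$ or $S_n$.

Fix a root, and let the \emph{level} of an edge be the distance from the root to
its nearer end. All levels are less than $n$, as shortest paths are induced. It
suffices to bound the size of an induced matching whose edges all have level $d$ by
a number $f(d)$ depending only on $d$ and $n$. We can take $f(0)=1$.

Let $\{x_iy_i:i\in I\}$ be such a matching with $d\ge1$, where $x_i$ is at distance
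$d$ from the root. Choose a neighbor $p_i$ of $x_i$ at distance $d-1$; it lies
outside the matching. Draw an arc from $i$ to $j\neq i$ if $p_i$ has a neighbor in
$\{x_j,y_j\}$. All out-degrees are less than $2n$, so the underlying graph is
$(4n-1)$-degenerate. It therefore has an independent set $J$ with
$|J|\ge|I|/(4n)$. For $i,j\in J$, the vertices $p_i$ and $x_j$ are adjacent if and
only if $i=j$. In particular, these vertices $p_i$ are distinct.

A clique of size $n$ among them would give an induced $D_n({=},1,0)$, using the
corresponding $x_i$. An independent set of size $f(d-1)+1$ would give an induced
matching of that size with edges $p_ix_i$ of level $d-1$. Both are impossible, so
Ramsey's theorem bounds $|J|$, and hence $|I|$.
\end{proof}

\begin{lemma}\label{lem:hard}
If the connected graphs of a hereditary class $\cC$ have unbounded neighborhood
diversity, then $\LCP$ is $\Poly$-hard on $\cC$.
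\end{lemma}

\begin{proof}
Consider eleven families: $P_n$, $F_n$, $S_n$, and the eight families $D_n$ other
than the matching. By Lemmas~\ref{lem:lozin} and~\ref{lem:matching}, for every $n$
the class $\cC$ contains the $n$-th member of one of them. Some family occurs for
infinitely many $n$. Each of its members is an induced subgraph of the next, so
$\cC$ contains that whole family.

Theorem~\ref{thm:paths} covers $P_n$, $F_n$ and $D_{n+1}({\le},0,0)=H(0^n)$. The
other eight families appear in the first column below. In each row, applying the
word and then deleting the listed vertices gives the graph in the last column.
\[
\begin{array}{l|l|l|l}
\text{graph} & \text{word} & \text{deleted} & \text{result}\\ \hline
D_n({\le},0,1) & a_1 & \text{none} & D_n({\le},0,0)\\
D_{n+1}({\le},1,1) & a_1 & a_1,\ b_{n+1} & D_n({\le},0,0)\\
S_n & x_1\cdots x_n & \text{none} & F_n\\
D_{n+1}({=},1,0) & a_{n+1} & b_{n+1} & S_n\\
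D_{n+1}({=},1,1) & b_{n+1} & a_{n+1},\ b_{n+1} & D_n({=},1,0)\\
D_{n+1}({\neq},1,1) & b_{n+1} & a_{n+1} & F_n\\
D_{n+1}({\neq},0,1) & b_{n+1} & a_{n+1},\ b_{n+1} & D_n({=},1,0)\\
D_{n+1}({\neq},0,0) & a_{n+1} & a_{n+1},\ b_{n+1} & D_n({\neq},0,1)
\end{array}
\]
In the second row, the roles of $a_i$ and $b_i$ in the result are played by $b_i$
and $a_{i+1}$. In the fourth and sixth rows, the complemented vertex becomes the
center $c$, with $x_i=a_i$ and $y_i=b_i$. In the other rows the names are unchanged.

By~\eqref{eq:restrict}, an instance on the graph in the last column becomes an
equivalent instance on the graph in the first column when its sequence is prefixed
with the listed word. The deleted vertices are simply never used afterwards. This
takes logarithmic space. Each result is covered by Theorem~\ref{thm:paths} or by an
earlier row, so all eleven families are $\Poly$-hard.
\end{proof}

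\subsection{Bounded Neighborhood Diversity}

On a fixed vertex set, let $K$ be the complete graph and $\Sigma_x$ the star with
center $x$. The letter $x$ exchanges $K$ with $\Sigma_x$ and fixes every other
star. This is the observation behind the logspace algorithm of~\cite{concha} for
these graphs. We extend it by using one clique or star for each twin class.

Let $V_1,\dots,V_k$ be disjoint sets and let $Q$ be a graph on $\{1,\dots,k\}$,
with adjacency matrix $(Q_{ij})$. Let $B_i$ be a graph on $V_i\cup\{m_i\}$, where
$m_i$ is a new vertex. For $x\in V_i$, let $h(x)$ be the adjacency of $x$ and $m_i$
in $B_i$. The \emph{composition} of these data is the graph on $\bigcup_iV_i$ that
agrees with $B_i$ inside $V_i$ and satisfies
\[
[xy]=h(x)\,Q_{ij}\,h(y)\qquad (x\in V_i,\ y\in V_j,\ i\neq j).
\]
The following is the usual update rule for a split decomposition
(see~\cite{bouchet88}).

\begin{lemma}\label{lem:split}
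Let $G$ be this composition and let $v\in V_i$. Then $G*v$ is the composition
obtained as follows. Replace $B_i$ by $B_i*v$. If $h(v)=1$, also replace $Q$ by
$Q*i$, and $B_j$ by $B_j*m_j$ for every neighbor $j$ of $i$ in $Q$.
\end{lemma}

\begin{proof}
The update adds $[xv]h(v)$ to $h(x)$ for $x\in V_i$. It preserves $h$ elsewhere,
and it preserves every $Q_{ij}$. We check that it adds $[xv][yv]$ to $[xy]$. Inside
$V_i$ this is clear. Let $j,l$ be distinct indices other than $i$.
\begin{itemize}
\item For $x\in V_i$ and $y\in V_j$, the required increment is
$[xv]h(v)Q_{ij}h(y)$. It is supplied by the change of $h(x)$.
\item For $x,y\in V_j$, it is $h(v)Q_{ij}h(x)h(y)$. It is supplied by the change of
$B_j$.
\item For $x\in V_j$ and $y\in V_l$, it is $h(v)Q_{ij}Q_{il}h(x)h(y)$. It is
supplied by the change of $Q_{jl}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:logspace}
If the connected graphs of a hereditary class $\cC$ have bounded neighborhood
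diversity, then $\LCP$ on $\cC$ is in $\LS$. If they also have unbounded order, it
is $\LS$-complete.
\end{lemma}

\begin{proof}
Let $(G,s,u,v)$ be an instance. Reject if $u$ and $v$ lie in different components.
Otherwise restrict $G$ and $s$ to their component. Its twin classes
$V_1,\dots,V_k$ are bounded in number and computable in logarithmic space. Let $Q$
record which classes are joined, and obtain $B_i$ from $G[V_i]$ by adding a vertex
$m_i$ adjacent to all of $V_i$. The component is the composition of these data.

Each $B_i$ is a complete graph or a star, and it remains one under the updates of
Lemma~\ref{lem:split}. It is therefore described by a flag and one vertex. The
whole state takes $O(k^2+k\log|V(G)|)$ bits. We update it letter by letter and read
off $[uv]$ at the end.

Now suppose that the order is unbounded. Then connected graphs in $\cC$ have
arbitrarily large twin classes. Such a class is either a clique or an independent
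set with a common neighbor. Hence $\cC$ contains all complete graphs or all stars.

Given permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,n\}$, take the vertices
$(i,r)$ with $1\le i\le n$ and $0\le r\le m$, and one more vertex $z$. Start from
$\Sigma_{(1,0)}$, or from $K$ followed by the letter $(1,0)$. The word $xyx$
exchanges $\Sigma_x$ and $\Sigma_y$ and fixes all other stars. In round
$r=1,\dots,m$, apply this word with $x=(i,r-1)$ and $y=(\pi_r(i),r)$ for every $i$.
The pairs in a round are disjoint. So the final graph is the star with center
$(\pi(1),m)$, where $\pi=\pi_m\circ\dots\circ\pi_1$. In it, $z$ is adjacent to
$(1,m)$ if and only if $\pi(1)=1$. Every letter is either fixed in advance or read
from one entry of the input, so this is an $\NC^1$ reduction.
\end{proof}

Finally, suppose that every component has at most $d$ vertices, for a constant $d$.
By examining all tuples of at most $d$ vertices in parallel, an $\NC^1$ circuit
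lists the component of $u$ in increasing order. After padding with isolated
vertices, this identifies it with a graph on $\{1,\dots,d\}$. Each letter of $s$
then acts as a permutation of the finite set of these graphs; letters outside the
component act as the identity. A balanced binary tree multiplies the permutations
in logarithmic depth. Together with Lemmas~\ref{lem:hard} and~\ref{lem:logspace},
this proves the main theorem.

\begin{theorem}\label{thm:main}
Let $\cC$ be a hereditary class of graphs.
\begin{enumerate}
\item If the connected graphs in $\cC$ have bounded order, then $\LCP$ on $\cC$ is
in $\NC^1$.
\item If they have unbounded order and bounded neighborhood diversity, then $\LCP$
on $\cC$ is $\LS$-complete.
\item If they have unbounded neighborhood diversity, then $\LCP$ on $\cC$ is
$\Poly$-complete.
\end{enumerate}
\end{theorem}

\subsection{Further Observations}

Another restriction suggested in~\cite{concha} is to limit how often a vertex is
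complemented. Our gadgets use $w$ or $c$ twice for every gate, but all repetitions
can be removed by passing from paths to slightly larger trees.

\begin{corollary}\label{cor:once}
$\LCP$ is $\Poly$-complete on trees of maximum degree at most three, even if no
vertex occurs twice in the sequence.
\end{corollary}

\begin{proof}
Take an instance $(G,s,u,v)$ in which $G$ is a path. If a vertex $x$ occurs $r(x)$
times in $s$, attach to it a pendant path $x=x^0,x^1,\dots,x^{r(x)}$. The result is
a tree of maximum degree at most three. Replace the successive occurrences of $x$
in $s$ by $x^0,\dots,x^{r(x)-1}$.

At any time, let $x$ be represented by its first copy not yet used. We claim that,
after the letters corresponding to a prefix $s'$ of $s$, the unused vertices induce
$G*s'$ on the representatives, together with the remaining pendant paths. Indeed,
suppose that the next letter is $x^i$, and let $N$ be the set of representatives
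adjacent to it. Its unused neighbors are $N\cup\{x^{i+1}\}$. So, among the unused
vertices, it toggles all pairs in $N$ and joins $x^{i+1}$ to $N$. This preserves
the claim. It remains to query the pair $u^{r(u)},v^{r(v)}$.
\end{proof}

\section{Conclusions}

Assuming $\Poly\neq\NC$, the problem $\LCP$ has an $\NC$ algorithm on a hereditary
class exactly when the connected graphs of that class have bounded neighborhood
diversity, and in that case logarithmic space is enough. Since paths are hard,
bounding the degree, the tree-width or the rank-width does not remove
$\Poly$-completeness. Local equivalence, on the other hand, has exactly the
complexity of solving linear systems over $\FF$.

The classification uses repeated vertices. Corollary~\ref{cor:once} gives one hard
class for sequences without repetition, and we leave open the classification of all
hereditary classes under that restriction.

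\end{document}
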